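# Root-$n$ Estimation of Monotone Equilibria in a Bounded Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic monotone variational inequality can be solved to accuracy $n^{-1/2}$ from $n$ noisy evaluations when every query may depend on all earlier answers. We show that, in fixed dimension $d$, the number of rounds of queries needed for this rate, up to logarithmic factors, is $\Theta(d)$ and does not grow with $n$. The algorithm requires no continuity of the operator. It uses cheap, inaccurate evaluations to eliminate the thin directions of a localisation set, and reserves accurate evaluations for the remaining directions. Conversely, every algorithm with fewer than $d$ rounds loses a power of $n$. The upper bound also covers convex–concave minimax learning and locally private equilibrium estimation.

## 1 Introduction

Many learning problems call for an equilibrium rather than a minimiser. Distributionally robust training is a game between a model and a reweighting of the data, learning under convex constraints leads to a Lagrangian saddle point, and competing agents seek a Nash equilibrium. A common formulation asks for a point $z_\star$ in a convex body $\Theta\subset\mathbb R^d$ such that
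$$
\langle T(z),z_\star-z\rangle\le0,\qquad z\in\Theta,
$$
where $T$ is a monotone operator observed with noise. When evaluations come from experiments or remote participants, many can be collected at once, but each change of design causes a delay. Rounds and samples are then separate costs.

Stochastic approximation attains the optimal error $n^{-1/2}$ in $n$ rounds, and minibatching reduces this to order $\sqrt n$ rounds for Lipschitz operators (Nemirovski and Yudin, 1983; Juditsky et al., 2011). In fixed dimension, cutting planes with repeated queries and accuracy certificates (Nemirovski et al., 2010) need $O(d\log n)$ rounds and lose only logarithmic factors in the error. For convex minimisation, Smith et al. (2017) asked how much interaction is necessary, and Duchi et al. (2018) obtained nearly sequential rates with $O(d\log\log n)$ rounds. For monotone operators it has, to our knowledge, remained open whether any bounded number of rounds suffices.

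The main difficulty appears near the statistical limit. A round can evaluate $M$ points to accuracy $\sqrt{M/n}$, and the resulting cuts shrink a localisation set by a factor of about $M$ in volume. At accuracy $a$, only $M\approx na^2$ points are affordable. Progress therefore slows as $a$ approaches $n^{-1/2}$.

We overcome this by slice elimination. Once the localisation set is thin in some directions, errors in the corresponding components of $T$ matter little. One inaccurate round then solves many parallel slices at once and leaves a few weighted points in each. These mixtures define a monotone problem of lower dimension, which is treated recursively. An amortised analysis shows that each direction accounts for a constant number of rounds.

The method builds on the certificates of Nemirovski et al. (2010) and uses sparse grids in the sense of Smolyak (1963). Projecting away thin directions also appears in the multidimensional search of Lobel et al. (2018); here those directions still influence the operator and must be solved for. The lower bounds hide one piece of information per round, following Nemirovski (1994), Smith et al. (2017) and Duchi et al. (2018). Recent work on federated variational inequalities treats affine operators (Dvinskikh et al., 2026) and rates that are optimal when the dimension grows with the budget (Novoselov et al., 2026).

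Section 2 describes the model and algorithm. Section 3 states the results, Section 4 gives applications, and Section 5 concludes. Appendices S.1–S.4 contain the proofs.

## 2 Methodology

### 2.1 Geometric and statistical setup

An $r$-round algorithm submits $r$ batches of query points in $\Theta$, with at most $n$ queries in total. Each batch may depend on earlier answers and internal randomness. Each answer is an unbiased evaluation of $T$ with variance at most $\sigma^2$.

For a point $\hat z\in\Theta$ and a finitely supported probability measure $\mu$ on $\Theta$, define
$$
\operatorname{Gap}(\hat z)=\sup_{z\in\Theta}\langle T(z),\hat z-z\rangle,\qquad
\operatorname{Res}(\mu)=\max_{z\in\Theta}\sum_w\mu_w\langle T(w),w-z\rangle .
$$
We call $\mu$ a certificate. By monotonicity, its barycentre has gap at most $\operatorname{Res}(\mu)$. Put
$$
N=n/\sigma^2,\qquad \lambda=\log N,\qquad \omega=\log\lambda,\qquad \alpha=\lambda^{(d+3)/2}N^{-1/2}.
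$$
Unless called absolute, constants may depend on $\Theta$, and hence on $d$. The notation $A\lesssim B$ means $A\le CB$, also when $A$ is negative.

For a convex body $K\subset\mathbb R^k$, let $s_1(K)\ge\dots\ge s_k(K)$ be the semi-axes of its John ellipsoid, and set
$$
\tau_j(K)=\log\{\operatorname{diam}\Theta/s_j(K)\},\qquad |g|_K=\max_{u\in K-K}\langle g,u\rangle .
$$
A point $w$ is *$\rho$-deep* in $K$ if $w+\rho(K-K)\subset K$. A *lattice* is a set $\Lambda=\prod_j\delta_j\mathbb Z$ whose spacings are powers of two in $[1/N,N]$. Its covolume is $\prod_j\delta_j$, and it is *adapted* to $K$ if $\Lambda+k(K-K)=\mathbb R^k$. The space $\mathbb R^0$ has volume one.

### 2.2 Layers of cuts

The recursion works with the following generalisation of a monotone operator.

**Definition 1.** A *layer* of dimension $k$ has a convex body $K_0\subset\mathbb R^k$, an initial level $a_0$, a floor $f\in[\alpha\lambda,a_0]$ and a resolution $v\ge0$. Put $\theta=\omega^{-2k}f/a_0$. The *sites* are the points that are $\theta$-deep in $K_0$ and lie on a lattice adapted to $K_0$ of covolume at least $v$. Each site carries a *cut*
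$$
L_w(z)=\langle g_w,z-w\rangle-\varepsilon_w .
$$
The number $\varepsilon_w$ is known. The vector $g_w$ is a known vector plus $O(1)$ values of $T$ at known points, each multiplied by a known matrix of norm $O(1)$. We require:

- **(L1)** $L_w(w')+L_{w'}(w)\le0$ for all sites $w,w'$;
- **(L2)** $0\le\varepsilon_w\le\theta(a_0+|g_w|_{K_0})$;
- **(L3)** some $z_\star\in K_0$ satisfies $L_w(z_\star)\le0$ for all sites.

**Definition 2.** A *state* $(K,E,a)$ consists of known convex bodies $E\subset K\subset K_0$ and a level $a\in[f,a_0]$ such that:

- **(S1)** $z_\star\in K$ and $K-K\supset c(a/a_0)(K_0-K_0)$;
- **(S2)** $\operatorname{vol}E\gtrsim\operatorname{vol}K$, and $L_w\lesssim a$ on $E$ for every site $w\in K$;
- **(S3)** there is a known set of $O(1)$ sites such that, at each point of $K_0\setminus K$, one of their cuts is positive.

We write $U=\log(a/\alpha)$, so that $U\ge\omega$. The *root* layer has $K_0=\Theta$, $a_0=\operatorname{diam}\Theta$, $f=\alpha\lambda$, $v=0$, $g_w=T(w)$ and $\varepsilon_w=0$. Its initial state is $(\Theta,\Theta,a_0)$.

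### 2.3 Slice elimination

The algorithm uses three operations, each taking one round. They are constructed in Appendix S.2.

**Cut.** This lowers the level to some $b\le a$. Unless $b=f$, it reduces the volume of $K$ by a factor of order $b/\alpha$.

**Descend.** Given a *scale* $W$, let $h$ be the number of indices with $\tau_j(K)\ge3W$. This operation eliminates $h$ coordinates through a coordinate projection $\pi$. It creates a child layer with body $\pi K$, initial level $a$, and
$$
v'=e^{-3W}\operatorname{vol}(\pi K),\qquad
f'=\begin{cases}f,&hU\le W,\\ \max\{f,\,ae^{-W/(2h)}\},&hU>W.\end{cases}\tag{1}
$$
In both cases $(f'/a)^h\ge e^{-W}$.

**Lift.** This converts the child's final state into a state of the parent at the same level.

**Algorithm 1.** To run a layer, repeat the following steps.

1. If $k=0$, set $a=f$.
2. Stop if $a=f$. A child layer of scale $W$ also stops if $\operatorname{vol}K\le e^{-W}\operatorname{vol}K_0$.
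3. If $\tau_k(K)<24U$, cut. Otherwise descend with scale $\tau_k(K)/24$, run the child, and lift.

Run the root layer. In one final round, measure $T$ at the sites in (S3) and at one site that is $c$-deep in $E$. Return the distribution on these points with the smallest estimated residual.

### 2.4 Assumptions

**Assumption 1 (Operator).** The measurable map $T:\Theta\to\mathbb R^d$ satisfies $\|T(z)\|\le1$ and $\langle T(z)-T(z'),z-z'\rangle\ge0$ for all $z,z'\in\Theta$.

**Assumption 2 (Evaluations).** Given the past and the current batch, the answers are independent. The answer at $z$ has mean $T(z)$ and mean squared error at most $\sigma^2$, where $\sigma\ge1$ is known.

## 3 Theoretical results

### 3.1 Sufficiency of $O(d)$ rounds

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Under Assumptions 1 and 2, for every convex body $\Theta\subset\mathbb R^d$ and $N\ge3$, an algorithm with at most $C_0d$ rounds and $n$ queries returns a certificate $\mu$ such that, with probability at least $1-1/N$,
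$$
\operatorname{Gap}\Big(\sum_w\mu_ww\Big)\le\operatorname{Res}(\mu)\le C_\Theta\frac{\sigma(\log N)^{(d+5)/2}}{\sqrt n}.
$$

Since the residual never exceeds $\operatorname{diam}\Theta$, the same rate holds in expectation.

### 3.2 Necessity of $d$ rounds

**Theorem 2.** Let $\Theta=[-1,1]^d$, let $1\le r\le d-1$, and let the noise be $\mathsf N(0,\sigma^2I_d/d)$. For large $N$ and every $r$-round algorithm, some operator satisfying Assumption 1 has
$$
\mathbb E\operatorname{Gap}(\hat z)\ge c_dN^{-(1-3^{-r})/2}.
$$

The hard operator describes a game with scalar actions. Each player's preferred action is visible only when all earlier players act near theirs.

**Corollary 1.** Let $R(d)$ be the least number of rounds for which the minimax expected gap on $[-1,1]^d$, with $\sigma=1$, is $n^{-1/2}(\log n)^{O(1)}$. Then $d\le R(d)\le C_0d$.

### 3.3 The role of monotonicity

Certificates are meaningful for any bounded field, and online gradient descent finds them at the root-$n$ rate. They are the solutions of the basic expected variational inequality of Zhang et al. (2025). Without monotonicity, no fixed number of rounds attains this rate.

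**Proposition 1.** Let $d\ge10$ and $r\ge1$, with $\Theta$ and the noise as in Theorem 2. For large $N$ and every $r$-round algorithm, some measurable field with $\|T\|\le1$ has
$$
\mathbb E\operatorname{Res}(\mu)\ge c_{d,r}N^{-1/(2+2^{-r})}.
$$

## 4 Statistical applications

### 4.1 Convex–concave minimax learning

Let $\Phi$ be convex–concave on $\Theta=\mathcal X\times\mathcal Y$. Let $T$ be a measurable selection of $(\partial_x\Phi,\partial_y(-\Phi))$ with norm at most one.

**Corollary 2.** The barycentre $(\bar x,\bar y)$ returned in Theorem 1 has duality gap $\sup_y\Phi(\bar x,y)-\inf_x\Phi(x,\bar y)$ satisfying the same bound.

Indeed, $\Phi(x_w,y)-\Phi(x,y_w)\le\langle T(w),w-(x,y)\rangle$ for every $w=(x_w,y_w)$. Averaging and applying Jensen's inequality bounds the duality gap by the residual.

### 4.2 Locally private equilibrium estimation

Suppose $T(z)=\mathbb E\,t(z,Y)$ is monotone, with $\|t\|\le1$, and $n$ participants hold independent copies of $Y$.

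**Corollary 3.** For $0<\epsilon\le1$, there is an $\epsilon$-locally differentially private protocol with at most $C_0d$ rounds and one message per participant whose expected gap is $O\{(\log n)^{(d+5)/2}/(\epsilon\sqrt n)\}$.

Each participant answers one query and adds Laplace noise of scale $2\sqrt d/\epsilon$ to every coordinate. The $\ell_1$ sensitivity is at most $2\sqrt d$, so the message is private. Theorem 1 applies with $\sigma^2=1+8d^2/\epsilon^2$.

## 5 Concluding remarks

In fixed dimension, the interaction needed to estimate a monotone equilibrium at nearly the sequential rate is proportional to the dimension and independent of the sample size.

The result determines the order of $R(d)$ but not its exact value, and the constant $C_0$ in the proof is large. The error bound contains a dimension-dependent constant and power of $\log N$, and we make no claim about running time. Whether that power can be removed within $O(d)$ rounds remains open.

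## S.1 Auxiliary results

In Appendices S.1–S.3, $N$ is sufficiently large in terms of $\Theta$; otherwise Theorem 1 follows by enlarging $C_\Theta$. We abort any run that exceeds $C_0d$ rounds or $n$ queries, or in which a step is undefined. Constants may deteriorate at each operation, but the cap keeps them bounded in terms of $\Theta$ and $C_0$, and they can be fixed in advance. In particular, every constant is $o(\omega)$.

**Measurements.** Coordinatewise median-of-means estimates a vector $g_w$ to accuracy $e=O(1)$ from $O(\lambda\sigma^2/e^2)$ queries, with failure probability at most $N^{-2}$. A *block of order $M$*, where $\alpha\sqrt M=O(1)$, measures $O(\omega\lambda^dM)$ sites to accuracy $\alpha\sqrt M$. Every round below consists of $O(\lambda)$ blocks. The total cost is therefore
$$
O(\omega\lambda^{d+2}\sigma^2/\alpha^2)=O(n\omega/\lambda)\le n .
$$
There are $o(N)$ measurements, so all are accurate with probability at least $1-1/N$. We work on this event. A measurement of accuracy $e$ gives a known affine function $\underline L_w$ with $L_w-O(e)\le\underline L_w\le L_w$ on $K_0$.

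We repeatedly use cancellation: $A+D\subset B+D$ implies $A\subset B$ for nonempty compact convex sets.

**Lemma S.1.** Let $Q,K\subset\mathbb R^k$ be convex bodies of diameter $O(1)$.

(a) $Q$ has a $1/(2k)$-deep point, and $\operatorname{vol}Q\asymp\prod_js_j(Q)$. If $Q\subset K$ and $\operatorname{vol}Q\gtrsim\operatorname{vol}K$, then $Q-Q\supset c(K-K)$.

(b) If $Q=-Q$ contains a ball of radius $N^{-2/3}$, some lattice of covolume $\gtrsim\operatorname{vol}Q$ satisfies $\Lambda+Q=\mathbb R^k$. The lattices adapted to $K$ with covolume at least $\operatorname{vol}K/M$ have altogether $O(\lambda^kM)$ points in $K$.

(c) If $\Lambda+(Q-Q)/(16k)=\mathbb R^k$, there are a set $Y\subset\Lambda$ of $O(1)$ points, each $c$-deep in $Q$, and a point $y_0\in Y$ with $y_0+c(Q-Q)\subset\operatorname{conv}Y$.

(d) If $Q$ is cut out of $K$ by finitely many closed halfspaces, then $O(1)$ of them cut out a body of volume $\lesssim\operatorname{vol}Q$.

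(e) Let $\pi$ be a coordinate projection and $K_y=K\cap\pi^{-1}(y)$. Then $\operatorname{vol}K\gtrsim\operatorname{vol}(\pi K)\operatorname{vol}K_y$. If $y$ is $c$-deep in $\pi K$ and $w$ is $c$-deep in $K_y$, then $w$ is $c'$-deep in $K$, and $\operatorname{vol}K\lesssim\operatorname{vol}(\pi K)\operatorname{vol}K_y$.

*Proof.* (a) John's theorem gives $o+\mathcal E\subset Q\subset o+k\mathcal E$ for a centred ellipsoid $\mathcal E$, which proves the first two claims. For the third, put $K$ in John position. A subset of a bounded ball with volume $\gtrsim1$ has all widths $\gtrsim1$.

(b) Write the John ellipsoid as the image of the unit ball under a triangular matrix $A$ with positive diagonal. Let $\delta_j$ be the largest power of two not exceeding $A_{jj}/\sqrt k$. Rounding one coordinate at a time shows that every point differs from a lattice point by $Au$ with $\|u\|_\infty\le1/\sqrt k$.

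A lattice adapted to $K$ has a fundamental domain inside $k(K-K)$. It therefore has $O(\operatorname{vol}K/\text{covolume})$ points in $K$. There are $O(\lambda^k)$ lattices.

(c) Put $D=(Q-Q)/(16k)$, so that $o+8D\subset Q$. Cover $o+6D$ by $O(1)$ translates of $D$ centred in it. Replace each centre by a lattice point in its translate, and call the resulting set $Y$. Then $Y\subset o+7D$ and $o+6D\subset Y+2D$. Cancellation gives $\operatorname{conv}Y\supset o+4D$. Take $y_0\in Y\cap(o+2D)$.

(d) Enclose $Q$ in an open box of comparable volume, and consider any of the $2k$ closed halfspaces forming its complement. This halfspace, $K$ and the given halfspaces have empty intersection. By Helly's theorem, at most $k+1$ of the given halfspaces suffice for this.

(e) The first claim is the inequality $\operatorname{vol}(\pi K)\operatorname{vol}K_y\le\binom{k}{\dim\pi K}\operatorname{vol}K$ of Rogers and Shephard (1958). For the second, take $z\in K$ and choose $z'\in K$ with $\pi z'=y+c(y-\pi z)$. Both $s=(z'+cz)/(1+c)$ and $w+c(w-s)$ lie in $K_y$. Thus $w$ is a convex combination of points of $K$ with weight $\gamma=c^2/(1+c)^2$ on $z$. Hence $w\pm\gamma(z-w)\in K$ for every $z\in K$, and $w$ is $\gamma/2$-deep. Every section of $K$ then fits in a translate of $(2/\gamma)K_y$, which gives the last claim. ∎

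**Lemma S.2.** In a layer, let $b\in[f,a_0]$ and let $Q\subset K_0$ be a convex body with $Q-Q\supset c(b/a_0)(K_0-K_0)$.

(a) If a site $w$ is $c$-deep in $Q$ and $L_w\lesssim b$ on $Q$, then $|L_w|\lesssim b$ on $Q$. The same bound holds on any convex superset of comparable volume.

(b) If $\operatorname{vol}Q\ge\omega v$, the set $Y$ in Lemma S.1(c) can be chosen to consist of sites, on a lattice adapted to $Q$ of covolume $\gtrsim\operatorname{vol}Q$.

*Proof.* The case $k=0$ is immediate from (L2). For $k\ge1$, (L2) gives $\varepsilon_w\lesssim\omega^{-2}(b+|g_w|_Q)$, while depth gives $c|g_w|_Q-\varepsilon_w\lesssim b$. Hence $|g_w|_Q+\varepsilon_w\lesssim b$. The extension to supersets follows from Lemma S.1(a).

For (b), condition (S1) in all ancestor layers shows that $Q-Q$ contains a ball of radius $\gtrsim b$. Apply Lemma S.1(b) to $(Q-Q)/(16k)$, and then Lemma S.1(c). The resulting points are $c'(b/a_0)$-deep, and hence $\theta$-deep, in $K_0$. ∎

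The root is a layer. Condition (L1) is monotonicity. Averaging (L1) shows that every mixture of cuts is nonpositive at the barycentre of its sites, so the minimax theorem gives (L3). The initial state satisfies (S1)–(S3) because $\|T\|\le1$.

## S.2 Construction of the three operations

Throughout this appendix, $(K,E,a)$ is a state of a layer with $k\ge1$, and $D=K-K$.

**Lemma S.3 (Cut).** If $e^{-U}\operatorname{vol}K\ge\omega v$, one round produces a state $(K',E',b)$ with
$$
b\le a,\qquad K'\subset K,\qquad K'-K'\supset c(b/a)D. \tag{S.1}
$$
Moreover, $\operatorname{vol}K'\ge(\alpha/b)\operatorname{vol}K$, and the two sides are comparable unless $b=f$.

*Proof.* For every power of two $M\le2a/\alpha$, consider the sites in $K$ on lattices adapted to $K$ of covolume at least $\operatorname{vol}K/(\omega M)$. Measure them as a block of order $M$. Let $P_b$ be the part of $K$ on which all the resulting functions $\underline L_w$ are at most $b$.

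By (L3) and (S2), $P_b$ contains $z_\star$ and a homothet of $E$ about $z_\star$ with ratio $\gtrsim b/a$. Convexity also gives $P_b-z_\star\subset(b/b')(P_{b'}-z_\star)$ for $0<b'<b$, so $\operatorname{vol}P_b$ is continuous in $b$. Choose the least $b\in[f,a]$ with
$$
\operatorname{vol}P_b\ge(\alpha/b)\operatorname{vol}K.
$$
The value $a$ qualifies because $\alpha/a\le1/\lambda$. Equality holds if $b>f$.

Use Lemma S.1(d) to select $O(1)$ of the constraints, defining a body $K'\supset P_b$ of comparable volume. Adding their sites to the recorded set preserves (S3). Conditions (S.1) and (S1) follow from the homothet.

Apply Lemma S.2(b) to $P_b$. The sites in $Y$ were measured in the block with $b/\alpha\le M<2b/\alpha$, so their cuts are $\lesssim b$ on $P_b$. By Lemma S.2(a), they are at least $-Cb$ on $K'$. By (L1), every cut with site in $K'$ is then at most $Cb$ on $Y$. Thus $E'=\operatorname{conv}Y$ satisfies (S2). ∎

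**Lemma S.4 (Descend).** Suppose $W=\tau_k(K)/24\ge U$ and $e^{-5W}\operatorname{vol}K\ge v$. One round produces the child layer (1), of dimension $k'=k-h$, with state $(\pi K,\pi E,a)$. It satisfies $\tau_j(\pi K)=\tau_j(K)+O(1)$ for $j\le k'$. For each child site $y$ there is a known distribution $\mu^y$ on $O(1)$ parent sites in $K_y$ such that
$$
L'_y(\pi z)\le\sum_w\mu^y_wL_w(z),\qquad z\in K. \tag{S.2}
$$

*Proof.* **Coordinates.** Take a basis of the span of the $k'$ longest John axes, and retain the $k'$ coordinates giving its largest minor in absolute value. By Cramer's rule, the span is a graph $\{(By,y)\}$ with $|B_{ij}|\le1$. Write $z=(x,y)$ and $\pi z=y$. The projection is bi-Lipschitz on the graph, which gives the claim about $\tau_j$. Also,
$$
\|x-By\|\lesssim e^{-3W},\qquad (x,y)\in D. \tag{S.3}
$$

**Queries.** Let $\theta'=\omega^{-2k'}f'/a$ and $\zeta=\theta'/\omega$. Then $\theta a_0/a\le\zeta/\omega$ and $\alpha\le\zeta a$. By (S1) and (L2), points that are $\zeta$-deep in $K$ are $\theta$-deep in $K_0$, and
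$$
\varepsilon_w\le\zeta(a+|g_w|_K). \tag{S.4}
$$

Let $D_x=\{x:(x,0)\in D\}$, and choose a lattice $\Lambda_x$ for $\zeta D_x$ by Lemma S.1(b). For each child site $y$, let $X_y$ consist of the points of $\Lambda_x\times\{y\}$ that are $\zeta$-deep in $K$.

If $\Lambda_y$ is adapted to $\pi K$, then $\Lambda_x\times\Lambda_y+(k'+\zeta)D=\mathbb R^k$. The product is therefore adapted to $K$. We have $\operatorname{vol}K\le\operatorname{vol}(\pi K)\operatorname{vol}D_x$ and $\zeta^h\ge e^{-W}\omega^{-2d^2}$. Hence, when $\Lambda_y$ has covolume at least $v'$, the product has covolume at least
$$
c\,e^{-3W}\zeta^h\operatorname{vol}K\ge e^{-5W}\operatorname{vol}K,
$$
where we used $e^W\ge\lambda$. All points of the sets $X_y$ are thus parent sites.

Measure them as a block of order $e^{5W}$, which is allowed because $e^{24W}\lesssim1/a$. Let $p_w$ be the estimate of the $x$-part $g_w^x$ of $g_w$. By (S.3), its error changes $\langle g_w^x,x-By\rangle$ by $O(\alpha)$ on $D$.

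**Mixtures.** Let $K^\circ$ be the convex set of $2\zeta$-deep points of $K$. Shrinking towards a deep point gives $K\subset K^\circ+4k\zeta D$. By cancellation, every child site $y$ is interior to $\pi K^\circ$.

Put $|p|_x=\max_{u\in D_x}\langle p,u\rangle$. Every $(x,y)\in K^\circ$ has a point $w=(x_w,y)\in X_y$ with $x-x_w\in\zeta D_x$. The maximum over $w\in X_y$ of $\langle p_w,x-x_w\rangle+\zeta|p_w|_x$ is therefore nonnegative on $K^\circ_y$. Helly's theorem and the minimax theorem give weights $\mu=\mu^y$ on at most $h+1$ points such that
$$
\sum_w\mu_w\{\lang p_w,x-x_w\rangle+\zeta|p_w|_x\}\ge0,\qquad (x,y)\in K^\circ . \tag{S.5}
$$
Let $q$ be a subgradient at $y$ of the known convex function
$$
y'\mapsto\min\Big\{\Big\langle\sum_w\mu_wp_w,\ x'-By'\Big\rangle:(x',y')\in K^\circ\Big\}.
$$
With $g_w^y$ the $y$-part of $g_w$, define
$$
g'_y=q+\sum_w\mu_w(B^{\mathsf T}g_w^x+g_w^y),
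$$
$$
A(x',y')=\sum_w\mu_w\{\langle p_w,x'-x_w-B(y'-y)\rangle-\varepsilon_w\}-\langle q,y'-y\rangle .
$$
The vector $g'_y$ has the form required by Definition 1. The affine function $A$ is known, and
$$
\sum_w\mu_wL_w(z)=\langle g'_y,\pi z-y\rangle+A(z)+O(\alpha),\qquad z\in K. \tag{S.6}
$$
Thus (S.2) holds with $\varepsilon'_y=\max\{0,C\alpha-\min_KA\}$.

**Verification.** Put $\Gamma=\sum_w\mu_w|g_w|_K$. Equations (S.4) and (S.5) and the subgradient inequality give $A\ge-C\zeta(a+\Gamma)$ on $K^\circ$.

Choose $o$ with $o+cD\subset E$. Then $o\in K^\circ$, and (S2) implies $L_w(o)\le Ca-c|g_w|_K$. Evaluating (S.6) at $o$ yields
$$
c\Gamma\le Ca+|g'_y|_{\pi K}+C\zeta(a+\Gamma).
$$
Since $\zeta\le1/\omega$, we obtain $\Gamma\lesssim a+|g'_y|_{\pi K}$. By (S.6), the oscillation of $A$ on $K$ obeys the same bound. As $K\subset K^\circ+4k\zeta D$, it follows that $\varepsilon'_y\lesssim\zeta(a+|g'_y|_{\pi K})$. This proves (L2).

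The barycentre $z_y$ of $\mu^y$ lies in $K_y$. Hence (S.2) gives
$$
L'_y(y')+L'_{y'}(y)\le\sum_{w,w'}\mu^y_w\mu^{y'}_{w'}\{L_w(w')+L_{w'}(w)\}\le0,
$$
which is (L1). Inequality (S.2) also gives (L3) for $\pi z_\star$ and (S2) for $\pi E$. Conditions (S1) and (S3) hold trivially in the initial state. ∎

**Lemma S.5 (Lift).** Suppose the child in Lemma S.4 stops in a state $(P,F,b)$ with $\operatorname{vol}F\ge\omega v'$. One round produces a parent state $(K',E',b)$ satisfying (S.1) and
$$
\frac{\operatorname{vol}K'}{\operatorname{vol}K}\gtrsim\frac{\operatorname{vol}P}{\operatorname{vol}(\pi K)}\Big(\frac ba\Big)^h, \tag{S.7}
$$
$$
\min\{\tau_j(P),3W\}-O(1)\le\tau_j(K')\le\tau_j(P)+O(1),\qquad j\le k'. \tag{S.8}
$$

*Proof.* **A set on which all cuts are small.** Apply Lemma S.2 to $F$. It gives a set $Y$ of child sites with $|L'_y|\lesssim b$ on $P$, and a site $y_0$ with $y_0+c(P-P)\subset\operatorname{conv}Y$.

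Put $K^1=K\cap\pi^{-1}P$. For every parent site $w\in K^1$ and $y\in Y$, conditions (L1) and (S.2) give
$$
L_w(z_y)\le-L'_y(\pi w)\lesssim b .
$$
Let $t=c'b/a$ with $c'$ small, and again take $o$ with $o+cD\subset E$. Since $P-P\supset c(b/a)\pi D$, some $\bar z\in\operatorname{conv}\{z_y:y\in Y\}$ makes $z_0=(1-t)\bar z+to$ project to $y_0$. The set $(1-t)\bar z+tE$ lies in $K^1$ and contains $z_0+ctD$. Consequently, for some $C_1$, every cut with site in $K^1$ is at most $C_1b$ on
$$
H=\operatorname{conv}\big(\{z_\star\}\cup\{z_y:y\in Y\}\cup(z_0+ctD)\big)\subset K^1 .
$$

**Localising one slice.** For $w\in X_{y_0}$, the known function $\ell_w(x,y_0)=\langle p_w,x-x_w\rangle-\varepsilon_w$ differs from $L_w$ by $O(\alpha)=o(b)$ on $K_{y_0}$. Define
$$
S=\{z\in K_{y_0}:\ell_w(z)\le2C_1b\ \text{ for all }w\in X_{y_0}\}.
$$
This set contains $z_0+ct(D_x\times\{0\})$. By Lemma S.1(d), a set $I$ of $O(1)$ of these constraints cuts out a body $S'$ of comparable volume in the slice.

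Since $\zeta=o(t)$, Lemma S.1(c) gives a set $I'$ of $O(1)$ points of $\Lambda_x\times\{y_0\}$. They are $c$-deep in $S$, and their hull has volume $\gtrsim\operatorname{vol}S$. Each is a convex combination of $z_0$ and another point of $S$, with weight $\gtrsim1$ on $z_0$. Each is therefore $\zeta$-deep in $K$, so $I'\subset X_{y_0}$.

Measure the sites in $I\cup I'$ to accuracy $\alpha$, and set
$$
K'=\{z\in K^1:\underline L_w(z)\le3C_1b\ \text{ for all }w\in I\cup I'\},\qquad
E'=\operatorname{conv}(I'\cup\{z_y:y\in Y\}).
$$

**Verification.** The body $K'$ contains $H$ and $S$. This gives (S.1), (S1) and, by Lemma S.1(e), (S.7).

If $z\in K'_{y_0}$, then $(3z_0+z)/4\in S'$. Thus $K'_{y_0}$ and $S$ have comparable volumes, and the points of $I'$ are $c$-deep in $K'_{y_0}$. Also $\operatorname{conv}Y\subset\pi K'\subset P$. By Lemma S.1(e), the points of $I'$ are $c$-deep in $K'$, and
$$
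\operatorname{vol}K'\lesssim\operatorname{vol}P\operatorname{vol}S\lesssim\operatorname{vol}E'.
$$
Lemma S.2(a) gives $|L_w|\lesssim b$ on $K'$ for $w\in I'$. By (L1), all cuts with site in $K'$ are $\lesssim b$ on $I'$, and hence on $E'$. This is (S2).

For (S3), let $z\in K\setminus K'$. If $\pi z\in P$, a cut from $I\cup I'$ is positive at $z$. Otherwise a recorded child cut $L'_y$ is positive at $\pi z$. By (S.2), a parent cut in the support of $\mu^y$ is then positive at $z$. Add these $O(1)$ sites to the record.

Finally, $\pi K'\supset\operatorname{conv}Y$ gives $s_j(K')\gtrsim s_j(P)$. By (S.3), $K'-K'$ lies within distance $O(e^{-3W})$ of $\{(By,y):y\in P-P\}$. Hence $s_j(K')\lesssim s_j(P)+e^{-3W}$, which proves (S.8). ∎

## S.3 Proof of Theorem 1

### S.3.1 Validity of the recursion

Consider a child layer of scale $W$. Throughout its life $U\le W$. Its initial body has $\tau_j\le3W+O(1)$, so (S1) gives
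$$
\tau_j\le5W. \tag{S.9}
$$
Each of its own children therefore has scale $W'\le W/4$.

Before a cut or descent, its body has volume greater than $e^{-W}\operatorname{vol}K_0=e^{2W}v$. The hypotheses of Lemmas S.3 and S.4 follow. A cut reduces the volume by a factor of at most $e^W$. By (S.7) and induction on the dimension, a descent and its lift reduce it by a factor of at most $e^{5W'}$. The volume thus remains at least $e^{3W/4}v\ge\lambda^{3/4}v$, which verifies the hypothesis of Lemma S.5. At the root, $v=0$ and there is no resolution requirement.

When the root stops, $a=\alpha\lambda$. Lemma S.2, applied to $E$, supplies a site whose cut is at least $-C\alpha\lambda$ on $K$. Together with (S3), this gives a known set $I$ of $O(1)$ points with
$$
\max_{w\in I}\langle T(w),z-w\rangle\ge-C\alpha\lambda,\qquad z\in\Theta .
$$
By the minimax theorem, some distribution on $I$ has residual $O(\alpha\lambda)$. Measuring $T$ on $I$ to accuracy $\alpha$ estimates all these residuals within $O(\alpha)$. The output therefore has residual $O(\alpha\lambda)$, as claimed.

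### S.3.2 The number of rounds

We show that any initial segment of the run with at most $C_0d$ rounds has $O(d)$ operations, with an absolute implied constant independent of $C_0$. For a sufficiently large $C_0$, the cap is then never reached. Accumulated $O(1)$ errors in logarithmic quantities are $o(\omega)$, and are absorbed below using $U\ge\omega$.

Let $t$ index the moments between operations. Call $j$ *live* at $t$ if it does not exceed the dimension of the active layer. Write $\tau_j(t)$ and $U(t)$ for the values in that layer. The sequence $U(t)$ is nonincreasing.

Suppose $j$ is live at times $s<t$, and let $W_s$ be the scale of the layer active at $s$, with $W_s=\infty$ at the root. Then
$$
\min\{\tau_j(s),3W_s\}-O(1)\le\tau_j(t)\le\tau_j(s)+U(s)-U(t)+O(1). \tag{S.10}
$$
To see this, treat each completed descent and lift within $[s,t]$ as one move. Such moves and cuts obey (S.1). Unmatched descents change $\tau_j$ by $O(1)$. Unmatched lifts obey (S.8) with a scale of at least $W_s$.

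Let $\beta_j$ be the maximum of $\omega$ and all values $\tau_j(t)$. By (S.9) and (S.10), at every live time,
$$
\beta_j\le2\{\tau_j(t)+U(t)\}. \tag{S.11}
$$
For nonoverlapping intervals $[s_i,t_i]$ with live endpoints, we also have
$$
\sum_i\{\tau_j(t_i)-\tau_j(s_i)\}_+\le3\beta_j. \tag{S.12}
$$
Indeed, intervals with $U(s_i)\le\beta_j$ contribute at most $\beta_j+O(1)$, by the upper bound in (S.10). At times $s$ with $U(s)>\beta_j$ we have $\tau_j(s)\le W_s$, so $\tau_j$ cannot later fall below $\tau_j(s)-O(1)$. The remaining intervals therefore telescope to at most $\beta_j+O(1)$.

**Layers stopped by volume.** In such a layer of scale $W$, the increases of the $\tau_j$ sum to at least $W/2$. Each contributing index has $\beta_j\le12W$, by (S.9) and (S.11). Layers with scales in one interval $[2^i,2^{i+1})$ cannot be nested. By (S.12), the number of layers stopped by volume is at most
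$$
\sum_{j=1}^d\ \sum_{i:\,2^{i+1}\ge\beta_j/12}\frac{6\beta_j}{2^i}=O(d).
$$

**Layers stopped at their floor.** Charge each such layer to the outermost layer, among itself and its ancestors, that has the same floor. The layers charged to one layer form a nested chain. The root thus receives at most $d+1$ charges.

Consider another charged layer, of scale $W$, created at level $U$ by eliminating $h$ indices. By (1), the run traverses the interval of levels
$$
J=[U-W/(2h),\,U]\subset[U/2,\,U].
$$
Nested scales decrease by a factor of at least four and remain at least $U/2$. This layer therefore receives at most
$$
1+\log_4(2W/U)\le2\sqrt{W/U}
$$
charges.

Each eliminated index has $3W\le\tau_j\le24W$ just before the descent. Hence $U\le\beta_j\le50W$, and
$$
\sum_{j\ \mathrm{eliminated}}\int_J\frac{du}{\sqrt{\beta_ju}}\ge\frac{W/2}{\sqrt{50WU}}=\sqrt{\frac{W}{200U}} .
$$
Layers that eliminate the same index cannot be nested, so their intervals $J$ do not overlap. Since $\int_0^{\beta_j}(\beta_ju)^{-1/2}du=2$, the total number of charges is $O(d)$.

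At most $d+1$ layers are unfinished at the end of the segment. There are therefore $O(d)$ layers, descents and lifts.

**Cuts.** At most one cut in each layer reaches the floor. Consider any other cut, in dimension $k$, from level $U$ to level $U'$. By Lemma S.3, the changes in the $\tau_j$ sum to $U'+O(1)$, and each is at least $-O(1)$. Let $\tau_k$ denote the value before the cut, so that $\tau_k<24U$.

Suppose first that $\tau_k\le48U'$. Applying (S.11) after the cut gives $\beta_j\le102U'$ for every live $j$. The positive changes in the $\tau_j$, each divided by $\beta_j$, then sum to at least $1/204$. By (S.12), there are $O(d)$ such cuts.

Suppose instead that $\tau_k>48U'$. Then (S.11) gives $\tau_k\le\beta_k\le3\tau_k$, so
$$
U>\beta_k/72,\qquad U'<\beta_k/48,\qquad U'<U/2 .
$$
Because levels decrease, this occurs at most twice for each $k$. The total number of rounds is $O(d)$. ∎

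## S.4 Proofs of the lower bounds

Both proofs compare the real experiment with an ideal one, in which round $t$ is answered using a truncated field $T^{(t)}$. The chain rule bounds the Kullback–Leibler divergence between the joint laws of the parameters and the transcript:
$$
\operatorname{KL}(\text{ideal}\,\|\,\text{real})\le\frac d{2\sigma^2}\,\mathbb E_{\rm ideal}\sum_{t=1}^r\ \sum_{z\text{ queried in round }t}\|T(z)-T^{(t)}(z)\|^2. \tag{S.13}
$$
If this is at most $1/8$, Pinsker's inequality bounds their total variation distance by $1/4$.

### S.4.1 Proof of Theorem 2

Put $m=r+1$, $\kappa=1/(64d^2)$ and $\gamma_1=1/4$. For $j\le r$, set
$$
\gamma_{j+1}=\Big(\frac{\kappa\gamma_j}{d^2N}\Big)^{1/3},\qquad \delta_j=\frac{d^2\gamma_{j+1}}{\gamma_j},
$$
and let $\delta_m=1/16$. Then $N\delta_j\gamma_{j+1}^2=\kappa$ and $\delta_j\asymp N^{-3^{-j}}$ for $j\le r$, while $\gamma_m\asymp N^{-(1-3^{-r})/2}$. For large $N$, all $\delta_j\le1/16$.

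Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[-1/8,1/8]$, and write $u_j=(z_j-\xi_j)/\delta_j$. Let $\phi$ be clipping to $[-1,1]$, and put $\psi(u)=\min\{1,(2-2|u|)_+\}$. Define
$$
\chi_j=\prod_{i<j}\psi(u_i),\qquad T_j(z)=\gamma_j\{z_j+\chi_j\phi(u_j)\}\quad(j\le m),
$$
with all other components zero. The field is Lipschitz, and $\|T\|\le2\sum_j\gamma_j\le1$.

**Monotonicity.** The Jacobian is triangular. Almost everywhere, its diagonal entries are $D_j=\gamma_j(1+\chi_j\mathbf 1_{\{|u_j|<1\}}/\delta_j)$. For $i<j\le m$, the inequality $\gamma_j\le\gamma_i\delta_i/d^2$ gives
$$
|\partial_iT_j|\le\frac{2\gamma_j\chi_i\mathbf 1_{\{|u_i|<1\}}}{\delta_i}\le\frac2d\sqrt{D_iD_j}.
$$
The quadratic form of the Jacobian at $v$ is therefore at least $d^{-1}\sum_{j\le m}D_jv_j^2$. Hence $T$ is monotone.

**Information.** Form $T^{(t)}$ by deleting the terms $\chi_j\phi(u_j)$ for $j>t$. It depends only on $\xi_1,\dots,\xi_t$, and
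$$
\|T-T^{(t)}\|^2\le2\gamma_{t+1}^2\mathbf 1_{\{|u_t|<1\}}.
$$
In the ideal experiment, the queries in round $t$ are independent of $\xi_t$. Each has $|u_t|<1$ with probability at most $8\delta_t$. Thus (S.13) is at most $8dr\kappa\le1/8$.

The ideal output is independent of $\xi_m$, so it has $|u_m|>1/2$ with probability at least $3/4$. In the real experiment, this probability is at least $1/2$.

**Gap.** On that event, let $i$ be the first index with $|u_i(\hat z)|>1/2$, and let $\eta$ be the sign of $u_i(\hat z)$. Obtain $z\in\Theta$ from $\hat z$ by replacing coordinate $i$ with $\xi_i+3\eta\delta_i/8$. Then $\chi_i(z)=1$ and $|z_i|\le1/4$, so $\eta T_i(z)\ge\gamma_i/8$. Consequently,
$$
\operatorname{Gap}(\hat z)\ge T_i(z)(\hat z_i-z_i)\ge\gamma_i\delta_i/64\ge\gamma_m/1024 .
$$
Averaging over $\xi$ proves the theorem. ∎

### S.4.2 Proof of Proposition 1

Choose $\beta$ with $N\beta^{2+2^{-r}}=\kappa$, where $\kappa$ is a small constant. Put $h_t=\beta^{2^{t-r-1}}$ for $0\le t\le r+1$. Then $h_{t+1}=h_t^2$, and $h_0\le1/8$ for large $N$.

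Starting from $o_0=0$, draw $o_t$ uniformly from the ball of radius $h_{t-1}/4$ about $o_{t-1}$. The balls $B_t=B(o_t,h_t)$ are nested, and $\|o_{r+1}-o_t\|\le h_t/3$. Let $i(z)$ be the least $i\in\{1,\dots,r\}$ with $z\notin B_i$, or $r+1$ if there is none. Define
$$
T(z)=\frac{\beta}{h_i}\frac{z-o_i}{\|z-o_i\|},\qquad i=i(z),
$$
with $0/0=0$. Then $\|T\|\le1$. The quantity $\langle T(z),z-o_{r+1}\rangle$ is nonnegative everywhere, and is at least $\beta/2$ outside $B_{r+1}$.

Form $T^{(t)}$ by using the index $\min\{i(z),t\}$. For $t\le j\le r$, an ideal query in round $t$ belongs to $B_j$ with probability
$$
O\{(h_j/h_{t-1})^d\}=O(h_j^{d/2}).
$$
The fields agree outside $B_t$, and differ by at most $2\beta/h_{j+1}$ where $i(z)=j+1$. Since $d\ge10$, (S.13) is bounded by
$$
C N\beta^2\sum_{j=1}^rh_j^{d/2-4}\le C'N\beta^2h_1=C'\kappa\le1/8 .
$$

In the ideal experiment, $\mathbb E\mu(B_{r+1})\le(4h_r)^d\le1/4$. In the real experiment it is therefore at most $1/2$, and $\mathbb E\operatorname{Res}(\mu)\ge\beta/4$. ∎
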